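# Local trigonometric moments and minimax estimation of von Mises mixtures at every concentration

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate mixtures of at most $k$ von Mises densities, with unknown weights, mean directions and concentrations, by matching local trigonometric moments. The loss is the Wasserstein distance generated by the total variation distance between components. For $k\ge2$ and $n$ independent observations, the minimax risk over mixtures with concentrations at most $R$ has order $\min\{R^{1/2}n^{-1/(4k-2)},\,n^{-1/(8k-4)}\}$. This holds for all $n$ and all $1\le R\le\infty$, with constants depending only on $k$, and is attained by one estimator which does not use $R$. When $R=\infty$, no function of the first $n/4$ ordinary sample trigonometric moments is uniformly consistent. With bounded concentrations we also obtain a locally parametric density estimator with data-driven smoothing. It has the parametric rate under the mixture model and the adaptive pointwise rate at positive Hölder densities of order up to $2k$.

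**Keywords and phrases:** Circular data, exponential sums, local moments, locally parametric estimation, minimax rate, phase transition, von Mises mixtures.

## 1. Introduction

Samples of directions, or of times of day, often come from several subpopulations, and the usual model for them is a finite mixture of von Mises densities. The components may be nearly uniform or very sharp, sometimes in the same sample. On the line, a change of scale gives any normal component unit variance. The circle has no such operation, so the difficulty of recovering the components may depend on their concentration.

Von Mises mixtures are identifiable [2], and two-component ones have been fitted by trigonometric moments [11]. The general theory of rates under strong identifiability ([4], [6]) asks for a compact parameter set and for linearly independent parameter derivatives. The first condition excludes arbitrarily sharp components. The second fails at order two, because $\exp(x\cos\alpha+y\sin\alpha)$ equals its Laplacian in $(x,y)$.

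For $k$ components and a scalar parameter, that theory gives the rate $n^{-1/(4k-2)}$ ([4]; see also [15]). For normal mixtures with unequal variances, polynomial rates go back to [7] and [9], and the rate $n^{-1/12}$ for two components is due to [3]. The critical order $4k-2$, which corresponds to $n^{-1/(8k-4)}$, was recently found for every $k$ in [17]. Related local results are in [16] and [18].

Di Marzio, Fensore, Panzera and Taylor [1] introduced *local* trigonometric moments, weighted by a circular kernel, and matched them to a series expansion of the density. They ended by suggesting that a parametric family take the place of the series, with the smoothing estimated together with the parameters.

In this paper we follow that suggestion, with von Mises mixtures as the family. Our main result is that, for $k\ge2$ and the loss of Definition 2.1, the minimax risk over mixtures with concentrations at most $R$ has order

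$$
\min\left\{R^{1/2}n^{-1/(4k-2)},\ n^{-1/(8k-4)}\right\},\qquad 1\le R\le\infty. \tag{1.1}
$$

No separation of the components and no lower bound on the weights is assumed. Thus sharp components are harder to recover than diffuse ones, and the rate becomes that of normal mixtures when $R$ reaches the order $n^{1/(4k-2)}$.

Each exponent in (1.1) is familiar from other models. Our contribution is the uniformity in $R$, the location of the transition, and an estimator which adapts to it. These do not follow by replacing von Mises densities with normal ones: that approximation has error of order $1/R$, far above $n^{-1/2}$ at the transition. We prove instead an inequality for combinations of von Mises densities which holds over the whole non-compact parameter space. Its proof has antecedents in the zero count for normal mixtures in [7] and [9], in Turán's lemmas for exponential sums [13], and in the grouping of components by scale in [4].

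Section 2 defines the estimators. Section 3 gives their risks and the lower bounds, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. The estimators

For $z=\rho e^{\mathrm i\mu}\in\mathbb C$, the von Mises density with mean direction $\mu$ and concentration $\rho$ is

$$
v_z(\alpha):=\frac{\exp\{\rho\cos(\alpha-\mu)\}}{2\pi\mathcal I_0(\rho)},
$$

where $\mathcal I_\ell$ is the modified Bessel function of the first kind. Let $\mathcal G_k(R)$ be the set of probability measures with at most $k$ atoms, all in $\{|z|\le R\}$, and put $f_G:=\int v_z\,dG(z)$.

**Definition 2.1.** The distance between two components is $d(z,z'):=\frac12\|v_z-v_{z'}\|_1$. The distance between two mixing measures is
$$W(G,G'):=\inf\mathbb E[d(Z,Z')],$$
the infimum being over couplings of $Z\sim G$ and $Z'\sim G'$.

A small $W$ means that, apart from a little weight, each component is matched to one which is close to it in total variation. This is the kind of accuracy sought in [9], and it is meaningful at every concentration.

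We use the kernel $K_\kappa:=v_\kappa$, $\kappa\ge0$. As in [1], the $\ell$th local trigonometric moment of a signed measure $\nu$ at $\theta$ is $\int K_\kappa(\alpha-\theta)e^{\mathrm i\ell\alpha}d\nu(\alpha)$. For the density $v_z$ it equals

$$
\frac{\mathcal I_\ell(|z+\kappa e^{\mathrm i\theta}|)\,e^{\mathrm i\ell\arg(z+\kappa e^{\mathrm i\theta})}}{2\pi\mathcal I_0(\kappa)\mathcal I_0(|z|)}.
$$

We identify densities with measures, and write $P_n$ for the empirical measure of a random sample $\Theta_1,\dots,\Theta_n$.

### 2.1. The mixing measure

Here we match the local moments of order zero at all locations and all concentrations.

**Definition 2.2.** Put
$$
D(\nu):=\sup_{\theta,\ \kappa\ge0}\frac1{K_\kappa(0)}\left|\int K_\kappa(\alpha-\theta)\,d\nu(\alpha)\right|.
$$
The estimator $\hat G$ is any measurable choice in $\mathcal G_k(\infty)$ which minimises $D(P_n-f_G)$ to within $1/n$.

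Its only input, besides the data, is $k$.

### 2.2. The density at a point

Now fix $\theta$ and a finite $R$. Let $\mathcal M$ be the set of non-negative multiples of the densities $f_G$, $G\in\mathcal G_k(R)$. Put

$$
D_{\theta,\kappa}(\nu):=\sup_T\left|\int T(\alpha)K_\kappa(\alpha-\theta)\,d\nu(\alpha)\right|,
$$

where $T$ ranges over the real trigonometric polynomials of degree at most $2k-1$ with $\int T^2(\alpha)K_\kappa(\alpha-\theta)d\alpha\le1$. Its square is a quadratic form in the local moments of orders $0,\dots,2k-1$.

**Definition 2.3.** For $n\ge2$, let $j_n$ be the largest integer with $2^{j_n}\le n/\log n$. Given $B>0$, put $\kappa_j:=4^j-1$ and $t_j:=B(2^j\log n/n)^{1/2}$ for $0\le j\le j_n$. Let $\hat\jmath$ be the smallest $j$ for which some $m\in\mathcal M$ satisfies
$$D_{\theta,\kappa_l}(P_n-m)\le t_l\quad\text{for all } j\le l\le j_n,$$
with $\hat\jmath:=j_n$ if there is none. Set $\hat\kappa:=\kappa_{\hat\jmath}$, let $\hat m$ minimise $D_{\theta,\hat\kappa}(P_n-m)$ over $\mathcal M$, and define $\hat f(\theta):=\hat m(\theta)$.

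This is a locally parametric estimator in the sense of [5], with a selection rule of Lepski's type [8]. It is never negative, and $\hat\kappa=0$ gives a global method of moments fit.

## 3. Finite sample results

How hard it is to tell two distinct components apart inside a mixture will be measured by

$$
\Lambda(z,z'):=\min\left\{\frac1{d(z,z')^2},\ \frac{\{1+\min(|z|,|z'|)\}^{1/2}}{d(z,z')}\right\}\ge1 .
$$

Our basic inequalities are collected in the following

**Result 3.1.** *Let $g=\sum_{j=1}^Nw_jv_{z_j}$, with arbitrary real $w_j$ and arbitrary distinct $z_j\in\mathbb C$. For a non-empty proper subset $J$ of $\{1,\dots,N\}$, put $g_J:=\sum_{j\in J}w_jv_{z_j}$. Then, with $C_N$ depending only on $N$,*

$$\|g\|_1\le C_ND(g), \tag{3.1}$$

$$\|g_J\|_1\le C_N\max_{i\in J,\,j\notin J}\Lambda(z_i,z_j)^{N-1}\,\|g\|_1 . \tag{3.2}$$

*Proof.* See Appendix. □

The first inequality says that local moments detect any difference between two mixtures. The second limits the cancellation between two groups of components. Together they bound the risk of $\hat G$, also when the model is only approximately true.

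**Result 3.2.** *Given a random sample from any circular density $f$, let $R\in[1,\infty]$, $G\in\mathcal G_k(R)$ and $\delta:=n^{-1/2}+\|f-f_G\|_1$. Then, with $C_k$ depending only on $k$,*

$$
\mathbb E\|f_{\hat G}-f\|_1\le C_k\delta,\qquad
\mathbb E[W(\hat G,G)]\le C_k\min\left\{R^{1/2}\delta^{1/(2k-1)},\ \delta^{1/(4k-2)}\right\}.
$$

*Proof.* See Appendix. □

For $f=f_G$ the second bound is (1.1). It cannot be improved for any combination of $n$ and $R$.

**Result 3.3.** *For each $k\ge2$ there is $c_k>0$ such that, for all $n\ge1$ and $R\in[1,\infty]$,*

$$
\inf_{\tilde G}\sup_{G\in\mathcal G_k(R)}\mathbb E[W(\tilde G,G)]\ge c_k\min\left\{R^{1/2}n^{-1/(4k-2)},\ n^{-1/(8k-4)}\right\},
$$

*where the infimum is over all estimators based on a random sample of size $n$ from $f_G$.*

*Proof.* See Appendix. □

For two components, the risk is of order $n^{-1/6}$ at bounded concentration. It then grows like $R^{1/2}$, and stays at $n^{-1/12}$ once $R\ge n^{1/6}$.

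Ordinary trigonometric moments cannot replace the local ones, even if their number is proportional to the sample size.

**Result 3.4.** *Let $k\ge2$ and $n\ge4$. If $\tilde G$ depends on the random sample only through its trigonometric moments of orders at most $n/4$, then $\sup_{G\in\mathcal G_k(\infty)}\mathbb E[W(\tilde G,G)]\ge c$, for an absolute constant $c>0$.*

*Proof.* See Appendix. □

**Remark 3.1.** Independence enters Result 3.2 only through the Kolmogorov distance between $P_n$ and $f$. For a strictly stationary, strongly mixing sequence with marginal density $f$ and mixing coefficients $O(m^{-a})$, $a>1$, that distance is $O_P(n^{-1/2})$ [10, Theorem 7.2]. Both bounds then hold in probability.

### 3.1. Locally parametric theory

Say that $f$ is $(s,L)$-Hölder if, with $p$ the largest integer less than $s$, the functions $f,\dots,f^{(p)}$ are bounded by $L$ and $|f^{(p)}(\alpha)-f^{(p)}(\alpha')|\le L|\alpha-\alpha'|^{s-p}$.

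**Result 3.5.** *Given $k\ge1$ and $L\ge1$, there are $R_0$ and $B_0$ with the following property. Consider $\hat f(\theta)$ with fixed $R\in[R_0,\infty)$ and $B\ge B_0$, based on a random sample from $f$.*

*i) If $f=f_G\le L$ with $G\in\mathcal G_k(R)$, then $P(\hat\kappa\ne0)\le Cn^{-3}$ and $\mathbb E[\{\hat f(\theta)-f(\theta)\}^2]\le C/n$.*

*ii) If $f$ is $(s,L)$-Hölder with $0<s\le2k$, and $f(\theta)\ge1/L$, then*
$$\mathbb E[\{\hat f(\theta)-f(\theta)\}^2]\le C(\log n/n)^{2s/(2s+1)}.$$

*Here $C$ depends only on $k,L,R,B$ and, in ii), on $s$.*

*Proof.* See Appendix. □

This is the behaviour envisaged in [1]: the method becomes fully parametric when the family is right, and is a higher order smoother otherwise. The mixture may be over-fitted, so that its information matrix is singular. The logarithm is the usual price of pointwise adaptation [8].

## 4. Discussion

The two regimes in (1.1) have a geometric explanation. A von Mises mixture is a sum of exponentials restricted to a circle. At the scale which separates a group of components, the complexified circle looks like a parabola, an ellipse, or a pair of conjugate lines. The parabola gives the rate of normal mixtures, and the pair of lines gives the faster rate.

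Our constants come from compactness arguments, so we have no bounds for growing $k$. The estimators require non-convex minimisation, and we have not studied their computation or their performance in simulations. The lower bound uses the equation of the circle, and we make no claim about the corresponding transition on higher-dimensional spheres.

## Appendix

The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. We often use the elementary bound, with absolute constants,

$$
v_z(\alpha)\asymp\tau^{-1/2}\exp\left\{-\frac{1-\cos(\alpha-\mu)}{\tau}\right\},\qquad\tau=\frac1{1+\rho}. \tag{A.1}
$$

The Hermite polynomials $H_m$ are defined by $e^{tu-u^2/2}=\sum_mH_m(t)u^m/m!$.

### A.1. Zeros

Put $e_z(\alpha):=\exp\{\mathrm{Re}(ze^{-\mathrm i\alpha})\}$.

**Lemma A.1.** *Let the $z_i$ be distinct, let $P_i$ be real trigonometric polynomials of degree less than $N_i$, not all zero, and put $N=\sum_iN_i$. Then $E=\sum_iP_ie_{z_i}$ has at most $2N-2$ zeros on the circle, counted with multiplicity.*

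*Proof.* With $w=e^{\mathrm i\alpha}$ we have $e_z=\exp\{(\bar zw+z/w)/2\}$. Continue $E$ analytically, and let $w\to\infty$ along a ray on which the numbers $\mathrm{Re}(\bar z_iw)$ are distinct. One term dominates, so $E\not\equiv0$. After a rotation, $E(0)\ne0$. Let $Z$ be the number of zeros with multiplicity. We bound a winding number from below and then express it through $Z$.

*Lower bound.* Write $P_i$ as a polynomial of degree less than $N_i$ in $(\cos\alpha,\sin\alpha)$. Substituting the partial derivatives in $(\mathrm{Re}\,z,\mathrm{Im}\,z)$ gives an operator $L_i$ with $L_ie_z=P_ie_z$. With $\mathcal K_0$ the modified Bessel function of the second kind, define on the plane

$$
V(\omega):=\sum_iL_i\mathcal K_0(|\omega-z|)\Big|_{z=z_i},\qquad U:=V+\partial_1V-\mathrm i\,\partial_2V .
$$

Away from the $z_i$, $V$ is real and $\Delta V=V$. Hence $\bar\partial U=\bar U/2$, where $\bar\partial=(\partial_1+\mathrm i\partial_2)/2$. Near $z_i$ we have $U=O(|\omega-z_i|^{-N_i})$. So $F:=U\prod_i(\omega-z_i)^{N_i}$ is locally bounded, and $\bar\partial F=aF$ with $|a|\le1/2$ away from the $z_i$.

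We use the Bers–Vekua similarity principle [14]. On any disc, the Cauchy transform $b$ of $a$ is continuous and satisfies $\bar\partial b=a$. Thus $Fe^{-b}$ is holomorphic, its singularities at the $z_i$ being removable. By the argument principle, on any large circle where $U\neq0$ the winding number of $U$ is at least $-N$.

*Evaluation.* Put $\omega=e^{\mathrm i\alpha}/s$ and $V=(\pi s/2)^{1/2}e^{-1/s}u(s,\alpha)$. The formula

$$\mathcal K_0(x)=(2x)^{-1/2}e^{-x}\int_0^\infty e^{-t}t^{-1/2}\{1+t/(2x)\}^{-1/2}dt$$

shows that $u$ is $C^\infty$ up to $s=0$, with $u(0,\cdot)=E$. The equation $\Delta V=V$ gives, for the Taylor coefficients $u_j(\alpha)$ of $u$ in $s$,

$$2(j+1)u_{j+1}=-u_j''-(j+\tfrac12)^2u_j. \tag{A.2}$$

Put $q:=su/2+s^2u_s$. In polar coordinates, $e^{\mathrm i\alpha/2}U$ is a positive multiple of $U_1+\mathrm iU_2$, where

$$
U_1=-q\cos\tfrac\alpha2-su_\alpha\sin\tfrac\alpha2,\qquad U_2=(2u+q)\sin\tfrac\alpha2-su_\alpha\cos\tfrac\alpha2 .
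$$

As $s\to0$, $U_2\to2E\sin(\alpha/2)$ with all derivatives. Thus the zeros of $U_2$ lie near those of the limit. By Rolle's theorem, at most $m$ lie near a zero of multiplicity $m$.

Suppose $E(\alpha)\sim\gamma(\alpha-\alpha_0)^m$ at a zero $\alpha_0$, and set $s=\epsilon^2$, $\alpha=\alpha_0+\epsilon t$. By (A.2) and Taylor's theorem, $\epsilon^{-m}u\to\gamma H_m(t)$ and $q=O(\epsilon^{m+2})$, locally uniformly and with all derivatives in $t$. Therefore

$$
\epsilon^{-m}U_2\to2\gamma\sin(\alpha_0/2)H_m(t),\qquad\epsilon^{-m-1}U_1\to-\gamma\sin(\alpha_0/2)H_m'(t).
$$

Since $H_m$ has $m$ simple real zeros, $U_2$ has exactly $m$ zeros near $\alpha_0$, and $U_1\partial_\alpha U_2<0$ at each. The one remaining zero is at $\alpha=O(s)$. There $\partial_\alpha U_2\to E(0)$ and $U_1=-sE(0)/2+O(s^2)$, so the same inequality holds.

Hence, over one period, $U_1+\mathrm iU_2$ avoids the origin and crosses the real axis $Z+1$ times, always clockwise. It is antiperiodic, so its argument changes by $-\pi(Z+1)$. The winding number of $U$ is therefore $-(Z+2)/2$, and $Z\le2N-2$. □

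### A.2. Exponential sums at all scales

Put $X:=1-\cos\alpha$ and $Y:=\sin\alpha$, so that $Y^2=2X-X^2$. We expand functions as $E=\sum_{j\ge0}(a_j+b_jY)X^j$. For $\tau>0$ and $\zeta=(x,y)\in\mathbb R^2$, define

$$
\tilde\tau:=\sqrt{\tau(2+\tau)},\qquad[E]_\tau:=\sum_j(|a_j|+|b_j|\tilde\tau)\tau^j,\qquad|\zeta|_\tau:=|x|\tau+|y|\tilde\tau,
$$

and $\varphi_\zeta:=\exp(xX+yY)$. Since $[Y^2]_\tau=\tilde\tau^2$, the norm $[\cdot]_\tau$ is submultiplicative, and $[\varphi_\zeta]_\tau\le\exp|\zeta|_\tau$. Also $|E(\alpha)|\le[E]_\tau$ wherever $X\le\tau$.

Let $\Pi_NE$ retain the terms with $a_0,\dots,a_{N-1}$ and $b_0,\dots,b_{N-2}$. The range of $\Pi_N$ consists of the trigonometric polynomials of degree less than $N$, and $\Pi_NE=0$ means $E=O(\alpha^{2N-1})$. For $\tau\le\sigma$ we have $(\sigma/\tau)^{1/2}\le\tilde\sigma/\tilde\tau\le\sigma/\tau$, whence

$$
[\Pi_NE]_\sigma\le(\sigma/\tau)^{N-1}[\Pi_NE]_\tau,\qquad[E-\Pi_NE]_\tau\le(\tau/\sigma)^{N-1/2}[E]_\sigma. \tag{A.3}
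$$

In the variables $\xi=X/\tau$ and $\eta=Y/\tilde\tau$, the norm $[\cdot]_\tau$ is the $\ell^1$ norm of the coefficients of $\xi^j$ and $\eta\xi^j$, and

$$\eta^2=(1-\lambda)\xi-\lambda\xi^2,\qquad\lambda=\tau/(2+\tau). \tag{A.4}$$

For every $\lambda\in[0,1]$, endpoints included, (A.4) defines a Banach algebra product on $\ell^1$. Products and exponentials are jointly continuous in $\lambda$ and their arguments.

An *$N$-sum* is a function $E=\sum_{j=1}^Nc_j\varphi_{\zeta_j}$ with real $c_j$. We write $E_J$ for its part with indices in $J$. In this subsection constants depend only on $N$ and $A$.

**Lemma A.2.** *Let $\tau>0$ and let $E$ be an $N$-sum with all $|\zeta_j|_\tau\le A$. If $|\zeta_i-\zeta_j|_\tau\ge1$ whenever $i\in J$ and $j\notin J$, then $[E_J]_\tau\le C[\Pi_NE]_\tau$. In particular, $[E]_\tau\le C[\Pi_NE]_\tau$.*

*Proof.* We use induction on $N$. The claim is clear if all the exponents coincide, which covers $N=1$.

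First suppose that the exponents have diameter at least 1 in $|\cdot|_\tau$. If no constant works, take a sequence of examples with $[\Pi_NE]_\tau/[E_J]_\tau\to0$. Along a subsequence, $J$ is fixed, and $\lambda$ and the rescaled exponents $(x_j\tau,y_j\tilde\tau)$ converge. Group the indices by their limits. The groups have sizes $N_i<N$, and $J$ is a union of groups.

Write the sum over group $i$ as one of its exponentials times $E_i$, so that the exponents of $E_i$ tend to zero in $|\cdot|_\tau$. Choose $\sigma$ with $\sigma/\tau\to\infty$ so slowly that these exponents have $|\cdot|_\sigma\le1$. The induction hypothesis at $\sigma$ and (A.3) give

$$[E_i-\Pi_{N_i}E_i]_\tau\le C(\tau/\sigma)^{1/2}[E_i]_\tau .$$

Normalise so that $\max_i[E_i]_\tau=1$. Along a further subsequence, the $E_i$ converge in $\ell^1$ to elements $P_i=\Pi_{N_i}P_i$, not all zero. As $[E_J]_\tau$ is bounded, the limit

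$$E_\infty=\sum_iP_i\exp(x_i\xi+y_i\eta),$$

where $(x_i,y_i)$ now denote the distinct limits, satisfies $\Pi_NE_\infty=0$. We exclude this for each limiting value of $\lambda$.

- If $0<\lambda<1$, then $E_\infty$ is a function on the circle with a zero of multiplicity at least $2N-1$, contrary to Lemma A.1.

- If $\lambda=1$, substitute $\eta=\mathrm i\xi$, which is injective on real series. We get $\sum_ip_i(\xi)e^{(x_i+\mathrm iy_i)\xi}=O(\xi^N)$, with polynomials $p_i$ of degree less than $N_i$, not all zero. But a non-zero solution of a linear differential equation of order $N$ with constant coefficients cannot vanish to order $N$.

- If $\lambda=0$, substitute $\eta=t$ and $\xi=t^2$. We get $\sum_ip_i(t)e^{x_it^2+y_it}=O(t^{2N-1})$, with $\deg p_i\le2N_i-2$. This function is not zero, since one term dominates as $t\to\infty$. Every function of this form has at most $2N-2$ sign changes on the line, being a pointwise limit of functions from Lemma A.1 evaluated at $\alpha=\sqrt{2\tau}\,t$, $\tau\to0$. Now $e^{(A+1)t^2}E_\infty$ is the two-sided Laplace transform of a non-zero combination of derivatives of normal densities, which has the same form. Its moments of orders $0,\dots,2N-2$ vanish. This forces at least $2N-1$ sign changes, a contradiction.

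It remains to treat a diameter in $(0,1)$, where a non-empty $J$ is the whole index set. Put $E':=\varphi_{-\zeta_1}E$, and choose $\sigma>\tau$ at which the diameter is 1. The first case gives $[E']_\sigma\le C[\Pi_NE']_\sigma$, and (A.3) then gives $[E']_\tau\le C[\Pi_NE']_\tau$. Since $\Pi_NE'=\Pi_N(\varphi_{-\zeta_1}\Pi_NE)$, submultiplicativity completes the proof. □

We record two consequences for an $N$-sum with all $|\zeta_j|_\sigma\le A$. By (A.3),

$$[E]_\sigma\le C(\sigma/\tau)^{N-1}[E]_\tau,\qquad\tau\le\sigma. \tag{A.5}$$

Moreover, if $\sigma\le1$ and $T$ is a trigonometric polynomial of degree less than $N$, then

$$[T]_\sigma[E]_\sigma\le C\sigma^{-1/2}\int_{X\le\sigma}|TE|\,d\alpha. \tag{A.6}$$

To see this, first replace $E$ by a trigonometric polynomial of degree less than $N$. Put $\alpha=\sqrt{2\sigma}\,t$, $|t|\le1$. The rescaled monomials are analytic in $t$, continuous in $\sigma\in[0,1]$, and linearly independent for each $\sigma$, so compactness gives (A.6) in this case. For an $N$-sum, apply that case to $\Pi_NE$ at $\tau=\epsilon\sigma$. By Lemma A.2 and (A.3), $[E-\Pi_NE]_\tau\le C\epsilon^{1/2}[\Pi_NE]_\tau$, so the remainder is absorbed for a small fixed $\epsilon$. The same two results take the norms from $\tau$ back to $\sigma$.

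Call *$\sigma$-clusters* the connected components of the graph which joins $i$ and $j$ when $|\zeta_i-\zeta_j|_\sigma<1$.

**Lemma A.3.** *Let $E$ be an $N$-sum with all $|\zeta_j|_\tau\le A$. If $\sigma\ge\tau$, $J$ is a $\sigma$-cluster and $i\in J$, then*

$$[\varphi_{-\zeta_i}E_J]_\sigma\le C(\sigma/\tau)^{N-1}[E]_\tau. \tag{A.7}$$

*Consequently, on the whole circle,*

$$|E|\le C[E]_\tau(1+X/\tau)^{N-1}\max_j\varphi_{\zeta_j}. \tag{A.8}$$

*Proof.* After multiplying by $\varphi_{-\zeta_i}$ and doubling $A$, we may assume $\zeta_i=0$. The $s$-cluster $J(s)$ containing $i$ shrinks as $s$ increases. Take $\tau=s_0<\dots<s_p=\sigma$, $p\le N$, with $J(s)$ constant on each $[s_l,s_{l+1})$.

Lemma A.2 gives $[E_{J(s_0)}]_{s_0}\le C[E]_\tau$. By continuity, $|\zeta_j|_{s_{l+1}}\le N$ for $j\in J(s_l)$. So Lemma A.2 and (A.5) give

$$
[E_{J(s_{l+1})}]_{s_{l+1}}\le C[E_{J(s_l)}]_{s_{l+1}}\le C(s_{l+1}/s_l)^{N-1}[E_{J(s_l)}]_{s_l}.
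$$

The ratios telescope to (A.7). For (A.8), take $\sigma=\max\{\tau,X(\alpha)\}$ and sum over the clusters. □

### A.3. Proofs of the results

**Proof of Result 3.1.** It suffices to show that every sequence of examples with $g\ne0$ has a subsequence along which both inequalities hold with some constant. Constants may thus depend on the subsequence.

Put $z_j=\rho_je^{\mathrm i\mu_j}$ and $\tau_j=1/(1+\rho_j)$, and measure differences of angles by arc length. We may assume that $J$ is fixed, and that all the ratios $\tau_i/\tau_j$ and $|\mu_i-\mu_j|/\sqrt{\tau_i}$ converge in $[0,\infty]$. Call $i$ and $j$ equivalent if $\tau_i\asymp\tau_j$ and $|\mu_i-\mu_j|=O(\sqrt{\tau_i})$.

*One class.* In an equivalence class $S$, choose a representative $z_S$, with parameters $\rho_S,\mu_S,\tau_S$, and take $\mu_S$ as the origin. For $j\in S$,

$$
v_{z_j}=\beta_jv_{z_S}\varphi_{\zeta_j},\qquad\zeta_j=(\rho_S-\rho_j\cos\mu_j,\ \rho_j\sin\mu_j),
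$$

where $|\zeta_j|_{\tau_S}\le C$ and, by (A.1), $\beta_j\asymp1$. Any combination of these densities has the form $h=v_{z_S}E$. By (A.1), (A.8), and (A.6) with $T=1$,

$$
\|h\|_1\asymp[E]_{\tau_S},\qquad|h(\alpha)|\le C\|h\|_1\tau_S^{-1/2}\exp(-c|\alpha-\mu_S|^2/\tau_S). \tag{A.9}
$$

*Proof of (3.1).* Normalise so that $\max_S\|g_S\|_1=1$, and assume that each $\|g_S\|_1$ converges. Among the classes with a positive limit, choose $S$ with $\tau_S$ of the smallest order.

By (A.9), a fixed part of the mass of $|g_S|$ lies within $C\sqrt{\tau_S}$ of $\mu_S$. By Lemma A.1, this region contains an arc $I$ with $|\int_Ig_S|\ge c_1>0$. Now $|g_S|\le C\tau_S^{-1/2}$ and $\|K_\kappa*1_I-1_I\|_1\le C\kappa^{-1/2}$. Taking for $\kappa$ a large fixed multiple of $1/\tau_S$ gives $|\int_IK_\kappa*g_S|\ge c_1/2$. Hence some $\theta\in I$ satisfies

$$|K_\kappa*g_S(\theta)|/K_\kappa(0)\ge c .$$

For any other class $S'$ the corresponding ratio tends to zero. This is clear if $\|g_{S'}\|_1\to0$. Otherwise either $\tau_{S'}/\tau_S\to\infty$, or $\tau_{S'}\asymp\tau_S$ and $|\mu_{S'}-\theta|/\sqrt{\tau_S}\to\infty$, and in both cases it follows from (A.9).

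Thus eventually $c\le D(g)\le\|g\|_1\le N$. This proves (3.1), and also

$$\|g_S\|_1\le C\|g\|_1\quad\text{for every class }S. \tag{A.10}$$

*Proof of (3.2).* Fix any class $S$, and write $\tau=\tau_S$ and $g_S=v_{z_S}E$. For $i,j\in S$,

$$|\varphi_{\zeta_i}-\varphi_{\zeta_j}|\le|\zeta_i-\zeta_j|_\tau(1+X/\tau)\max(\varphi_{\zeta_i},\varphi_{\zeta_j}).$$

Integrating against $v_{z_S}$ and normalising gives $d(z_i,z_j)\le C|\zeta_i-\zeta_j|_\tau$.

Let $\Gamma:=C_1\max_{i\in J,j\notin J}\Lambda(z_i,z_j)$ and $\sigma:=\Gamma\tau$. For $i\in J\cap S$ and $j\in S\setminus J$,

$$
|\zeta_i-\zeta_j|_\sigma\ge\frac{\tilde\sigma}{\tilde\tau}|\zeta_i-\zeta_j|_\tau\ge c\max\left(\Gamma^{1/2},\Gamma\tau^{1/2}\right)d(z_i,z_j).
$$

As $1+\rho_i\asymp1+\rho_j\asymp1/\tau$, the definition of $\Lambda$ makes this at least 1 for large $C_1$. So $J\cap S$ is a union of $\sigma$-clusters, and (A.7) gives $[E_{J\cap S}]_\tau\le C\Gamma^{N-1}[E]_\tau$. By (A.9) and (A.10), $\|g_{J\cap S}\|_1\le C\Gamma^{N-1}\|g\|_1$. Summing over the classes ends the proof. □

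**Proof of Result 3.2.** The function $K_\kappa(\cdot-\theta)/K_\kappa(0)$ is an average of indicators of arcs. So $D(P_n-f)$ is at most twice the Kolmogorov distance, whose mean is at most $Cn^{-1/2}$. By (3.1) and the definition of $\hat G$,

$$
\varepsilon:=\|f_{\hat G}-f_G\|_1\le C\{D(P_n-f)+\|f-f_G\|_1+1/n\}.
$$

Thus $\mathbb E[\varepsilon]\le C\delta$, which gives the first bound.

Put $N=2k$. On the distinct atoms of $G$ and $\hat G$, take a spanning tree of maximal total weight, with edge weights $\Lambda$. Removing an edge $e$ divides the atoms into a set $J_e$ and its complement, and $e$ has the largest weight, $\Lambda_e$, across this division. By (3.2),

$$|(G-\hat G)(J_e)|\le C\varepsilon\Lambda_e^{N-1}.$$

The left side is the amount crossing $e$ in the unique flow on the tree which carries $G$ to $\hat G$. Decompose this flow into directed paths, each from an atom $z$ of $G$ to an atom $z'$ of $\hat G$. This defines a coupling.

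Each path has an edge with $\Lambda_e\le C\Lambda(z,z')$. Indeed, an edge of $d$-length above $1/2$ has $\Lambda_e\le4$. If there is no such edge, some edge has length at least $d(z,z')/N$, and the values of $1+\rho$ along the path are comparable. For the last claim, (A.1) shows that $v_{z_i}$ gives probability $3/4$ to an arc of length at most $C\sqrt{\tau_i}$, to which $v_{z_j}$ gives at most $C\sqrt{\tau_i/\tau_j}$.

The mass moved from $z$ to $z'$ is therefore at most $\min\{1,C\varepsilon\Lambda(z,z')^{N-1}\}$. With $r=d(z,z')$, we have $\Lambda(z,z')\le\min(r^{-2},\sqrt{2R}/r)$, since $|z|\le R$. Using $\min(1,x)\le x^a$, with $a=1/(N-1)$ and with $a=1/(2N-2)$, we find

$$W(\hat G,G)\le C\min\left\{R^{1/2}\varepsilon^{1/(N-1)},\ \varepsilon^{1/(2N-2)}\right\}.$$

Jensen's inequality gives the result. □

**Proof of Result 3.3.** Put $N=2k\ge4$. We first construct, in the algebra (A.4), sums

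$$E=\sum_{j=1}^Nc_j\exp(x_j\xi+y_j\eta)$$

with $k$ positive and $k$ negative coefficients, in which one $y_j$ differs from all the others, and such that

$$\text{the coefficients of }\xi^l\text{ and }\eta\xi^l\text{ vanish for }0\le l\le N-2. \tag{A.11}$$

These $2N-2$ equations are polynomial in $\lambda$ and the parameters.

*The case $\lambda=1$.* With $\eta=\mathrm i\xi$ and $\omega=e^{\mathrm i\pi/(N-1)}$, take $E=(1-e^{\omega\xi})^{N-1}$. Condition (A.11) says that $E=O(\xi^{N-1})$ with a real coefficient of $\xi^{N-1}$, which holds. The $c_j$ alternate in sign and the $y_j$ are distinct. The parameter derivatives span the real constants and all complex multiples of $\xi e^{j\omega\xi}$, $0\le j<N$. By Vandermonde's determinant, the equations have full rank.

*The case $\lambda=0$.* With $\eta=t$ and $M=N-2$, condition (A.11) says that $E=O(t^{2M+2})$. The sum $(e^{t^2}-1)^M=t^{2M}+O(t^{2M+2})$ has $k$ positive and $k-1$ negative terms. Its derivatives in the $c_j$ and $y_j$ are non-zero multiples of $e^{jt^2}$ and $te^{jt^2}$, $0\le j\le M$. By Vandermonde's determinant, small changes of these parameters produce every Taylor polynomial of degree $2M+1$ near $t^{2M}$.

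Let $t_0>0$ be the largest zero of $H_{2M+1}$, so that $H_{2M}(t_0)>0$ by interlacing. As $b\to\infty$, the Taylor polynomial of degree $2M+1$ of

$$\frac{(2M)!}{b^{2M}H_{2M}(t_0)}\exp(bt_0t-b^2t^2/2)$$

tends to $t^{2M}$. Fix a large $b$, match this polynomial by the perturbed sum, and subtract the displayed function. This gives the required $E$, again with full rank. The exceptional $y_j$ is $bt_0$.

By the implicit function theorem, solutions exist for all $\lambda$ near 0 or 1. Equivalently, they exist with $\xi=X/\sigma$ and $\eta=Y/\tilde\sigma$ for all $\sigma$ outside a fixed interval $[1/L,L]$. Their parameters are bounded, while the $|c_j|$ and the gaps from the exceptional $y_j$ are bounded below.

*The two mixtures.* We may assume $R<\infty$, since the case $R=\infty$ follows from $R=n$. Put $\rho=R/2$ and $\tau=1/(1+\rho)$. For a large constant $C_0$, choose $\sigma=\Gamma\tau\notin[1/L,L]$ with

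$$C_0n^{1/(2N-2)}\le\Gamma\le2L^2C_0n^{1/(2N-2)}.$$

Split $E=E_+-E_-$ by the signs of the coefficients, and normalise $v_\rho E_\pm$ to densities $f_{G_\pm}$. Their atoms are $z_j=\rho-x_j/\sigma+\mathrm iy_j/\tilde\sigma$. Since $|z_j-\rho|\le CR/\Gamma$, we have $G_\pm\in\mathcal G_k(R)$.

On the circle $|\eta|\le\max(1,\xi)$. So each term of $E_\pm$ lies between $ce^{-C\xi}$ and $Ce^{C\xi}$, and (A.11) gives $|E|\le C\xi^{N-1}e^{C\xi}$. By (A.1), $v_\rho\asymp\tau^{-1/2}e^{-\Gamma\xi}$. It follows that all the mixing weights are bounded below, and that

$$
\int\left(f_{G_+}^{1/2}-f_{G_-}^{1/2}\right)^2\le C\int v_\rho\frac{E^2}{E_+}\le C\Gamma^{-(2N-2)}.
$$

For large $C_0$, the laws of the two samples are thus at total variation distance at most $1/2$.

On the arc $X\le\tau$ all the $v_{z_j}$ are of order $\tau^{-1/2}$, and the odd part of $\log(v_{z_i}/v_{z_j})$ is $(y_i-y_j)Y/\tilde\sigma$. Hence $d(z_i,z_j)\ge c|y_i-y_j|\sqrt\tau/\tilde\sigma$. The exceptional atom must be moved in any coupling, so

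$$W(G_+,G_-)\ge c\sqrt\tau/\tilde\sigma\ge c\min\left(\Gamma^{-1/2},R^{1/2}\Gamma^{-1}\right).$$

We conclude by Le Cam's bound (see [12, Chapter 2]): if the laws of the data are at total variation distance $t$, the maximal risk is at least $(1-t)W(G_+,G_-)/2$. □

**Proof of Result 3.4.** Let $G_\rho$ give mass $1/2$ to each of the points $0$ and $\rho$. As $\rho\to\infty$, $W(G_\rho,G_{2\rho})$ stays above an absolute positive constant.

Put $q=\lfloor n/4\rfloor$, and condition on the number of observations from the uniform component. With probability at least $1/2$, this number is at least $2q$. Their contribution to the $2q$ real sample moments then has a density. Indeed, its Jacobian in $2q$ of the angles is analytic and, by linear independence, not identically zero.

The contribution of the other observations is independent of this one, and converges in probability to a constant as $\rho\to\infty$. Translation is continuous in $L^1$, so the conditional law of the moments converges in total variation. The unconditional laws under $G_\rho$ and $G_{2\rho}$ are therefore at distance at most $1/2+o(1)$, and Le Cam's bound applies. □

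**Proof of Result 3.5.** Take $\theta=0$, and write $D_\kappa=D_{0,\kappa}$ and $\tau=1/(1+\kappa)$.

*Comparison.* A difference $g\neq0$ of two members of $\mathcal M$ is a $2k$-sum with $|\zeta_j|_\tau\le3R$. By Lemma A.1, it changes sign at points $\alpha_1,\dots,\alpha_{2q}$, with $q\le2k-1$. A multiple $T$ of $\prod_l\sin\{(\alpha-\alpha_l)/2\}$ has degree $q$ and satisfies $Tg\ge0$ and $[T]_\tau=1$. By (A.3), $|T|\le(1+X/\tau)^{2k-1}$, so $\int T^2K_\kappa\le C$. Now (A.1) and (A.6) give

$$|g(0)|\le[g]_\tau\le CD_\kappa(g),\quad\text{uniformly in }\kappa\ge0. \tag{A.12}$$

*Random error.* We have $D_\kappa(\nu)^2=\sum_l(\int T_lK_\kappa\,d\nu)^2$, for a basis $T_1,\dots,T_{4k-1}$ orthonormal under $K_\kappa$. The polynomial case of (A.6) gives $[T_l]_\tau\le C$, so $|T_lK_\kappa|\le C\tau^{-1/2}$. The variance of $T_lK_\kappa$ under $f$ is at most $CL\tau^{-1/2}$. By Bernstein's inequality, for $B\ge B_0(k,L)$ the event

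$$\Omega:=\{D_{\kappa_j}(P_n-f)\le t_j/2\text{ for all }j\le j_n\}$$

has probability at least $1-Cn^{-3}$. Since $0\in\mathcal M$, (A.12) always gives $\hat f(0)\le CD_{\hat\kappa}(P_n)\le Cn$. So the complement of $\Omega$ contributes at most $C/n$ to the risk.

*Part i).* On $\Omega$, the choice $m=f$ shows that $\hat\kappa=0$. By (A.12), $|\hat f(0)-f(0)|\le CD_0(P_n-f)$, whose mean square is at most $C/n$.

*Part ii).* Let $Q$ be the Taylor polynomial of degree $p$ of $f(\arcsin t)$ at zero, where $p$ is the largest integer less than $s$. We seek $w_j>0$ and $a_j$ with

$$\sum_{j=1}^kw_je^{a_jt}=Q(t)\exp\{b(1-\sqrt{1-t^2})\}+O(t^{2k}).$$

Put $t=u/\sqrt b$ and divide by $Q(0)\ge1/L$. As $b\to\infty$, the first $2k$ Taylor coefficients on the right tend to those of $e^{u^2/2}$, uniformly in $f$. The $k$-point Gauss–Hermite rule solves the limiting equations, with positive weights and an invertible confluent Vandermonde Jacobian. So a bounded solution exists for a fixed $b=b(k,L)$.

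Then $m^*:=\sum_jw_j\exp(a_jY-bX)$ belongs to $\mathcal M$ for $R\ge R_0(k,L)$, and $|f-m^*|\le C|\alpha|^s$. By the Cauchy–Schwarz inequality, $D_{\kappa_j}(f-m^*)\le C_12^{-js}$.

Let $j^*$ be the first $j$ with $C_12^{-js}\le t_j/2$. We may assume that $n$ is large, so that $j^*\le j_n$ and $t_{j^*}\le C(\log n/n)^{s/(2s+1)}$. On $\Omega$, the choice $m=m^*$ shows that $\hat\jmath\le j^*$. If $m$ satisfies the inequalities defining $\hat\jmath$, then

$$D_{\kappa_{j^*}}(m-m^*)\le2t_{j^*},\qquad D_{\hat\kappa}(\hat m-m)\le2t_{\hat\jmath}\le2t_{j^*}.$$

As $m^*(0)=f(0)$, two uses of (A.12) give $|\hat f(0)-f(0)|\le Ct_{j^*}$. □
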